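# Minimax limits for the calibration of a photocounter with a twin beam

Claude

*Autonomous unpublished manuscript*

**Résumé.** Un photocompteur est calibré à l'aide de $n$ faisceaux jumeaux de loi géométrique fixée et d'un détecteur homodyne d'efficacité connue $\eta\in(0,1]$. Nous montrons que sa réponse à $k$ photons peut être estimée uniformément jusqu'à $k=\kappa\ln n$, pour un $\kappa$ explicite, avec une fenêtre de transition d'ordre $(\ln n)^{1/3}$ dont le profil est défini par la fonction d'Airy. Nous obtenons aussi l'ordre exact du risque minimax pour les distances $\ell^2$ et $\ell^1$ à poids géométriques, la seconde pour un nombre fini de résultats.

**Abstract.** A photocounter is calibrated with $n$ twin beams of fixed geometric photon number law and a homodyne detector of known efficiency $\eta\in(0,1]$. We show that its response to $k$ photons can be estimated uniformly up to $k=\kappa\ln n$, for an explicit $\kappa$. The transition takes place in a window of order $(\ln n)^{1/3}$. There the minimax risk converges to a profile that is defined through the Airy function and depends neither on the beam nor on $\eta$. We also find the exact order of the minimax risk, logarithms included, in Kahn's $\ell^2$ and $\ell^1$ distances with geometric weights, the latter for finitely many results. When the optimal exponent is non-parametric, every selection among pattern function projection estimators loses a power of $n$ in the worst case.

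*Mathematics Subject Classification:* 62G05, 62C20, 81V80, 30B10.

*Keywords:* Airy function, minimax lower bound, missing data, pattern functions, quantum calibration, twin beam.

## 1. Introduction

A detector of light answers at random, and to calibrate it is to learn the law of its answer for each input. If pulses with exactly $k$ photons were at hand, counting frequencies would be enough. Such pulses are hard to prepare, so that calibration becomes an inverse problem. This paper finds out how accurately one such problem can be solved, whatever is done with the data.

The scheme is that of D'Ariano, Maccone and Lo Presti [6]. Two beams carry the same random number $K$ of photons. One enters the photocounter and the other a homodyne detector of efficiency $\eta$. In statistical terms, we see $n$ pairs of results, the two members of a pair being independent given $K$, and $K$ itself is missing. We want the conditional law of the first result given $K$. Throughout, $K$ has a fixed geometric law, as it does for the usual twin beam.

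Kahn [9, Section 5] put this problem in non-parametric form. He introduced weighted $\ell^2$ and $\ell^1$ distances between photocounters, and proved oracle inequalities for penalized projection and maximum likelihood estimators. His bounds involve the norms of the pattern functions [5] and require $\eta>1/2$. As far as we know they are still the best available, and no minimax lower bound has been published. More is known about the estimation of a *state* from noisy homodyne data: see [4, 11] for minimax results on the Wigner function, and [1] for upper bounds on the density matrix. It is also known that, for suitable states, losses can be compensated below efficiency $1/2$ [10], notably by analytic continuation [7].

We obtain two sharp results. The first is that the response to $k_n$ photons has a uniformly consistent estimator if and only if
$$\frac{\kappa\ln n-k_n}{(\ln n)^{1/3}}\to+\infty ,$$
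where $\kappa$ is explicit. When this ratio has a finite limit, so has the minimax risk, and we identify it. The second is the exact order of the minimax risk in Kahn's distances with geometric weights, for finitely many results in the $\ell^1$ case. It is polynomial for every $\eta>0$. If $\eta>1/2$ and the weights decrease fast enough, projection estimators attain it. For all other geometric weights they either do not exist or miss it by a power of $n$, even if an oracle chooses the model.

Several tools come from elsewhere. Conformal maps of generating functions, and the duality between linear estimators and two-point lower bounds, were used for population recovery by Moitra and Saks [12] and by Polyanskiy, Suresh and Wu [13]. Orthogonal series with about $\ln n$ terms were used for mixtures by Roueff and Rydén [14]. We also need estimates on the coefficients of powers of a Blaschke factor. Their $\ell^1$ norm goes back to Kahane [8], their Airy behaviour is in [16, 3], and the use of a factor $1-w^2$ to flatten them is due to Szehr and Zarouf [17]. We prove the variants that we use.

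Section 2 states the problem and defines the constants.

Section 3 puts the experiment in diagonal form, in a basis of discrete Laguerre sequences, and estimates these sequences.

Section 4 reduces the estimation of one entry to an extremal problem on power series, finds its scaling limit, and deduces the cutoff (Theorem 4.4).

Section 5 gives the minimax rates (Theorem 5.2) and compares Kahn's two procedures with them. The appendix, which the proofs do not use, recalls the physical origin of the model.

## 2. The mathematical problem

Let $\mathcal I$ be a finite or countable set of results, containing $0$ and $1$. A *photocounter* is a family $P=(P^k)_{k\ge0}$ of probability measures $P^k=(P^k_i)_{i\in\mathcal I}$. We write $\mathcal P$ for the set of all photocounters.

Two numbers $\xi\in(0,1)$ and $\eta\in(0,1]$ are fixed and known. Let $\psi_k$ be the normalized Hermite functions, with $\psi_0(x)^2=\pi^{-1/2}e^{-x^2}$. Let $\pi_k$ be the density of $\sqrt\eta\,Y+\sqrt{(1-\eta)/2}\,Z$, where $Y$ has density $\psi_k^2$ and $Z$ is an independent standard Gaussian. We observe $n$ independent copies $(I_l,X_l)$ of a pair $(I,X)$, where
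$$\mathbb P[K=k,\ I=i,\ X\in dx]=b_k^2\,P_i^k\,\pi_k(x)\,dx,\qquad b_k^2=(1-\xi)\xi^k. \tag{1}$$

The minimax risk for one entry is
$$R_n(k)=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,|\hat P_0^k-P_0^k| .$$
The constant estimator $1/2$ shows that $R_n(k)\le1/2$.

For the whole photocounter, we take $\beta\in(0,1)$ and $p\in\{1,2\}$, and set
$$d_p(P,Q)=\Big(\sum_{i,k}\beta^{pk}|P_i^k-Q_i^k|^p\Big)^{1/p},\qquad R_{n,p}=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,d_p(P,\hat P).$$
Up to normalization, these are the distances of [9] with weights $a_k\propto\beta^k$. The choice $a_k^p=b_k^2$ suggested there is $\beta=\xi^{1/p}$.

The answers are expressed through the following constants:
$$\omega=\frac{2\eta\xi}{1-\xi+2\eta\xi},\qquad q+\frac1q=\frac{1+\xi}{\omega}\quad(0<q<1),\qquad c=\frac{\xi-q^2}{1-\xi q^2},\qquad\lambda=\frac{1-c}{1+c}. \tag{2}$$
Since $\omega\le2\xi/(1+\xi)<\sqrt\xi$, the number $q$ exists and $q^2<\xi$. Hence $c$ and $\lambda$ lie in $(0,1)$. We also put
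$$B(w)=\frac{w+c}{1+cw},\qquad \beta_0=(2\eta-1)\xi .$$
Then
$$B(\beta_0)=q,\qquad \frac{1-B(w)}{1+B(w)}=\lambda\,\frac{1-w}{1+w},\qquad 1-|B(w)|^2=\frac{(1-c^2)(1-|w|^2)}{|1+cw|^2}. \tag{3}$$
The first identity comes from $\frac{q-c}{1-cq}=\frac{\omega-\xi}{1-\omega}=\beta_0$.

Constants implied by $\lesssim$ and $\asymp$ may depend on $\xi,\eta,\beta$, and on $|\mathcal I|$ when $p=1$. We write $\delta_k$ for the $k$-th unit vector.

## 3. Laguerre sequences

Define sequences $u_0,u_1,\dots$ by
$$\sum_{k\ge0}u_m(k)w^k=\frac{\sqrt{1-c^2}}{1+cw}\,B(w)^m. \tag{4}$$
They form an orthonormal basis of $\ell^2$, because $f\mapsto\sqrt{B'}\,f\circ B$ is unitary on the Hardy space $H^2$. The first subsection shows that the data see $u_m$ with a strength of order $q^mm^{-1/4}$. The second shows what $u_m$ looks like.

### 3.1. Diagonal form of the experiment

By Mehler's formula, for $0<z<1$,
$$(1-z)\sum_kz^k\pi_k\ \text{ is the centred Gaussian density of variance }\ \frac12+\frac{\eta z}{1-z}. \tag{5}$$
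In particular $X$ has a Gaussian law $\gamma$, of variance $\sigma^2=\frac12+\frac{\eta\xi}{1-\xi}$, whatever $P$ is. Let $\mathcal H$ be the space of even functions in $L^2(\gamma)$, with norm $\|\cdot\|$. The formula
$$(Tg)(k)=(-1)^kb_k^2\int g\,\pi_k$$
defines a contraction from $\mathcal H$ to $\ell^1$, and
$$\mathbb E[g(X)\mathbf 1_{I=i}]=\sum_k(-1)^k(Tg)(k)P_i^k. \tag{6}$$

**Lemma 3.1.** *There are $g_m\in\mathcal H$ such that $Tg_m=u_m$ and the functions $q^m(m+1)^{-1/4}g_m$ form a Riesz basis of $\mathcal H$. In particular $T$ is injective, and*
$$\Big\|\sum_mv_mg_m\Big\|^2\asymp\sum_m\sqrt{m+1}\,q^{-2m}v_m^2. \tag{7}$$

*Proof.* Let $U_j(x)=(-1)^j\mathrm{He}_{2j}(x/\sigma)/(2j-1)!!$, where the $\mathrm{He}_j$ are the monic Hermite polynomials for the standard Gaussian. The $U_j$ form an orthogonal basis of $\mathcal H$, with $\|U_j\|^2=4^j/\binom{2j}{j}\asymp\sqrt{j+1}$. We identify $g=\sum a_jU_j$ with the power series $a(z)=\sum a_jz^j$. Then $\mathcal H$ becomes $\mathcal D_{1/2}$, where $\mathcal D_s$ has squared norm $\sum(j+1)^s|a_j|^2$.

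The mean of $U_j$ under a centred Gaussian of variance $s^2$ is $(1-s^2/\sigma^2)^j$. Applying (5) with $z=-\xi w$, for $-1<w<0$, we get
$$\sum_k(Tg)(k)w^k=\frac{1-\xi}{1+\xi w}\,a(\Phi(w)),\qquad\Phi(w)=\omega\,\frac{1+w}{1+\xi w}. \tag{8}$$
Substituting $\omega=(1+\xi)q/(1+q^2)$ gives
$$(1+\xi w)(1-q\Phi(w))=\frac{1-\xi}{1-c}\,(1+cw),\qquad \frac{\Phi(w)-q}{1-q\Phi(w)}=qB(w). \tag{9}$$

Now consider the operator
$$(Vf)(z)=\frac1{1-qz}\,f\Big(\frac{z-q}{1-qz}\Big).$$
It is bounded on $\mathcal D_0=H^2$, and by the chain rule on $\mathcal D_2=\{f:f'\in H^2\}$. By interpolation it is bounded on $\mathcal D_{1/2}$. So is its inverse, which is a multiple of the same operator with $-q$ in place of $q$.

Let $g_m$ correspond to $\lambda^{-1/2}q^{-m}V(z^m)$. The Riesz property holds because the $(m+1)^{-1/4}z^m$ are an orthonormal basis of $\mathcal D_{1/2}$. Finally, (8) and (9) give $Tg_m=u_m$. ∎

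For lower bounds we use photocounters with two results. If $\|h\|_\infty\le1$, let $P(h)$ be given by
$$P_0^k=\tfrac12(1+(-1)^kh_k),\qquad P_1^k=1-P_0^k .$$
Given $X=x$, the two results have probabilities $\frac12(1\pm Sh(x))$, where $Sh(x)=\mathbb E[(-1)^Kh_K\mid X=x]$. The function $Sh$ is even and $\langle Sh,g_m\rangle=\langle h,u_m\rangle$. Hence, by Lemma 3.1,
$$\|Sh\|^2\asymp\sum_m\frac{q^{2m}}{\sqrt{m+1}}\langle h,u_m\rangle^2. \tag{10}$$
Let $\mathbb P_h$ be the law of the $n$ observations under $P(h)$. For one observation, the Hellinger affinity between $P(h)$ and $P(-h)$ is $\int\sqrt{1-(Sh)^2}\,d\gamma\ge1-\|Sh\|^2$. Therefore
$$\mathrm{TV}(\mathbb P_h,\mathbb P_{-h})\le\sqrt{2n}\,\|Sh\|. \tag{11}$$

### 3.2. Size and shape of the sequences

We write $\|h\|_{p,\beta}=(\sum_k\beta^{pk}|h_k|^p)^{1/p}$, and $\Delta$ for the forward difference in $m$. We set
$$r=B(\beta),\qquad \tau_m=\big(\lambda(1-\lambda^2)m/4\big)^{1/3}.$$

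**Lemma 3.2.** *For $m\ge1$:*

1. $\|u_m\|_1\lesssim m^{1/2}$.
2. $\|u_m\|_{p,\beta}\asymp\|u_m-u_{m+2}\|_{p,\beta}\asymp r^mm^{\frac1{2p}-\frac12}$ *for $p=1,2$.*
3. $\|u_m\|_\infty\lesssim m^{-1/3}$ *and* $\|u_m-u_{m+2}\|_\infty\lesssim m^{-1/2}$.
4. $|\Delta^ju_m(k)|\lesssim\tau_m^{-1-j}\exp(-(\lambda m-k)/\tau_m)$ *for $j=0,1,2$.*
5. *As $m\to\infty$,*
$$\sup_k\Big|\tau_m\frac{u_m(k)+u_{m+1}(k)}{2\sqrt\lambda}-\mathrm{Ai}\Big(\frac{\lambda m-k}{\tau_m}\Big)\Big|\to0 .$$

**Remark:** Points 4 and 5 together show that
$$\tau_mu_m(k)\to\sqrt\lambda\,\mathrm{Ai}(x)\quad\text{when }m\to\infty\text{ and }(\lambda m-k)/\tau_m\to x\in\mathbb R. \tag{12}$$

*Proof.* By the Cauchy–Schwarz inequality, for $L\ge1$ and real $k_0$,
$$\|f\|_1\lesssim L^{1/2}\|f\|_2+L^{-1/2}\|(k-k_0)f\|_2. \tag{13}$$
The derivative of (4) is $O(m)$ on the unit circle. Taking $k_0=0$ and $L=m$ gives point 1.

By (3), $r^2-|B(\beta e^{it})|^2\asymp t^2$ for $|t|\le\pi$. Moreover $|1-B^2|\asymp1$ on this circle. Parseval's formula then gives point 2 for $p=2$.

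For $p=1$, the lower bounds follow by evaluating the generating functions at $w=\beta$. For the upper bounds, apply (13) to $f(k)=\beta^ku_m(k)$, with $L=\sqrt m$ and $k_0=m\beta B'(\beta)/B(\beta)$. Since $mwB'(w)-k_0B(w)$ vanishes at $w=\beta$, the Fourier series of $(k-k_0)f$ is $O\big((1+m|t|)|B(\beta e^{it})|^{m-1}\big)$. Its $L^2$ norm is $O(r^mm^{1/4})$, so that $\|f\|_1\lesssim r^m$.

Next write $B(e^{it})=e^{i\alpha(t)}$ with $\alpha(0)=0$, and $\chi(t)=\sqrt{1-c^2}/(1+ce^{it})$. Then
$$u_m(k)=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(t)e^{i(m\alpha(t)-kt)}dt,\qquad\alpha'(t)=\frac{1-c^2}{1+2c\cos t+c^2}. \tag{14}$$
We have $\chi(0)=\sqrt\lambda$, $\alpha(\pm\pi)=\pm\pi$, $|\alpha''(t)|\asymp|\sin t|$, and
$$m\alpha(t)=\lambda mt+\tfrac13(\tau_mt)^3+O(m|t|^5). \tag{15}$$
On an interval $J$ where $|\sin t|\ge\delta$, van der Corput's lemma [15, Chapter VIII] gives, uniformly in $k$,
$$\Big|\int_Ja(t)e^{i(m\alpha(t)-kt)}dt\Big|\lesssim(m\delta)^{-1/2}\Big(\sup_J|a|+\int_J|a'|\Big). \tag{16}$$
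Taking $\delta=m^{-1/3}$ and bounding the rest of (14) trivially, we get $\|u_m\|_\infty\lesssim m^{-1/3}$.

For $u_m-u_{m+2}$, the amplitude $\chi(1-e^{2i\alpha})$ vanishes at $0$ and $\pm\pi$. A dyadic interval at distance $\delta$ from these points thus contributes $O(\sqrt{\delta/m})$. Summing over these intervals ends the proof of point 3.

For point 4, we use Cauchy's formula on the circle of radius $\rho=e^{-1/\tau_m}$. The function $s\mapsto\ln B(e^s)$ is odd, with derivative $\lambda$ at $0$, so $B(\rho)^m\lesssim e^{-\lambda m/\tau_m}$. By (3), there is a constant $a>0$ such that
$$|B(\rho e^{it})|^m\le B(\rho)^me^{-a\tau_m^2t^2},\qquad |B(\rho e^{it})-1|\lesssim\tau_m^{-1}+|t| .$$
Applying $\Delta^j$ multiplies (4) by $(B-1)^j$. Integration in $t$ gives the bound.

For point 5, the amplitude $\chi(1+e^{i\alpha})/2$ vanishes at $\pm\pi$. By the dyadic argument, the range $|t|\ge\pi/2$ contributes $O(m^{-1/2})=o(\tau_m^{-1})$. For fixed $R$, the range $R/\tau_m\le|t|\le\pi/2$ contributes $O(R^{-1/2}\tau_m^{-1})$, by (16). By (15), the remaining range contributes
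$$\frac{\sqrt\lambda}{\tau_m}\Big(\frac1{2\pi}\int_{-R}^Re^{i(xy+y^3/3)}dy+o(1)\Big),\qquad x=\frac{\lambda m-k}{\tau_m},$$
uniformly in $k$. By van der Corput's lemma again, the truncated Airy integral is $\mathrm{Ai}(x)+O(R^{-1/2})$, uniformly in $x$. Let $m\to\infty$, and then $R\to\infty$. ∎

## 4. Resolution in photon number

By (10), the data reveal about $\ln n/(2\ln(1/q))$ Laguerre coefficients. We ask how much these say about one entry $h_k$, given that all entries lie in $[-1,1]$. The first subsection makes this reduction precise, the second passes to the limit, and the third returns to statistics.

### 4.1. An extremal problem

Let
$$\mathcal N_M=\{h:\|h\|_\infty\le1,\ \langle h,u_m\rangle=0\text{ for }m<M\},\qquad\Lambda_M(k)=\sup_{h\in\mathcal N_M}|h_k| .$$
The span of $u_0,\dots,u_{M-1}$ consists of the products of $(-c)^k$ with polynomials in $k$ of degree less than $M$. So $\mathcal N_M$ is the set of power series with coefficients in $[-1,1]$ and a zero of order at least $M$ at $-c$. (The possible positions of multiple zeros of such series, with constant term 1, are studied in [2].) Multiplying a series by $w$ shows that $\Lambda_M(k)$ is nondecreasing in $k$.

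**Lemma 4.1.** *There is a constant $C$ such that, for all $n,M\ge1$ and $k\ge0$,*
$$\tfrac12\Lambda_M(k)-CM^{1/4}q^{M}\sqrt n\ \le\ R_n(k)\ \le\ \tfrac12\Lambda_M(k)+\frac{CM^{1/4}}{q^{M}\sqrt n}.$$

*Proof.* Let $h\in\mathcal N_M$. By Lemma 3.2(1), $\langle h,u_m\rangle^2\lesssim m$, so (10) gives $\|Sh\|\lesssim M^{1/4}q^M$. The entries $P_0^k$ of $P(h)$ and $P(-h)$ differ by $|h_k|$. The risks of any estimator at these two photocounters therefore add up to at least $|h_k|(1-\mathrm{TV}(\mathbb P_h,\mathbb P_{-h}))$. With (11), this is the lower bound.

By the Hahn–Banach theorem, $\Lambda_M(k)$ is the $\ell^1$ distance from $\delta_k$ to the span of $u_0,\dots,u_{M-1}$. Let $v=\sum_{m<M}v_mu_m$ attain it. Then $\|v\|_2\le\|v\|_1\le2$. By (7), the function $g=\sum v_mg_m$ has norm $O(M^{1/4}q^{-M})$. Consider the estimator
$$\hat P_0^k=\frac12+\frac{(-1)^k}{n}\sum_{l=1}^ng(X_l)\Big(\mathbf 1_{I_l=0}-\frac12\Big).$$
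By (6), its bias is at most $\frac12\|v-\delta_k\|_1$. Its standard deviation is at most $\|g\|/\sqrt n$. ∎

### 4.2. The scaling limit

The limit is the following function, which involves no parameter of the model:
$$\Lambda(s)=\sup\Big\{|f(s)|:\ f\in\mathrm{span}\{\mathrm{Ai}(\cdot+y):y\ge0\},\ \sup_{\mathbb R}|f|\le1\Big\}. \tag{17}$$
We use the Airy transform $\mathbf Av(x)=\int v(y)\,\mathrm{Ai}(x+y)\,dy$. Since the Fourier transform of $\mathrm{Ai}$ is $e^{it^3/3}$, the operator $\mathbf A$ is unitary on $L^2(\mathbb R)$ and continuous on the Schwartz space.

In this subsection $M\to\infty$ along some sequence, and
$$\tau=\tau_M,\qquad x_k=\frac{\lambda M-k}{\tau},\qquad y_m=\frac{\lambda(m-M)}{\tau}.$$
To a sequence $h$ we associate the step function $h^\sharp$, equal to $h_k$ on $[x_k,x_k+1/\tau)$ for $k\ge0$ and to zero elsewhere. Thus $\int h^\sharp W^\sharp=\tau^{-1}\langle h,W\rangle$.

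We shall test bounded sequences against combinations of the $u_m$. So we need these combinations to converge in $L^1$, and not only pointwise.

**Lemma 4.2.** *For each $M$ let $(v_m)_{m\in\mathbb Z}$ be real numbers. Assume that, for some constant $A$ and some function $v$:*

- *$v_m=0$ when $y_m\le-A$;*
- *$|v_m|+\tau^2|\Delta^2v_m|\le A(1+|y_m|)^{-2}$;*
- *$v_m\to v(y)$ whenever $y_m\to y\in\mathbb R$.*

*Let $W=\sqrt\lambda\sum_mv_mu_m$. Then $W^\sharp\to\mathbf Av$ in $L^1(\mathbb R)$.*

*Proof.* For large $M$, only indices $m\ge M/2$ occur, and for these $|u_m(k)|\lesssim1/\tau$. The $y_m$ are spaced by $\lambda/\tau$. Hence (12) and dominated convergence give $W^\sharp\to\mathbf Av$ pointwise.

We have $\|W\|_2=O(\tau^{1/2})$. The Fourier series of $W$ is $\sqrt\lambda\,\chi\sum v_me^{im\alpha}$. So that of $(k-\lambda M)W$ is $\sqrt\lambda$ times
$$-i\chi'\sum v_me^{im\alpha}+\chi\alpha'\sum(m-M)v_me^{im\alpha}+\chi M(\alpha'-\lambda)\sum v_me^{im\alpha}.$$
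By (14), $|\alpha'-\lambda|\lesssim|1-e^{i\alpha}|^2$, and $t\mapsto\alpha(t)$ is bi-Lipschitz. Parseval's formula in the variable $\alpha$, together with $M\asymp\tau^3$, gives
$$\|(k-\lambda M)W\|_2\lesssim\|v_m\|_2+\|(m-M)v_m\|_2+M\|\Delta^2v_m\|_2=O(\tau^{3/2}).$$
Thus $\int(1+x^2)W^\sharp(x)^2dx$ stays bounded. The functions $W^\sharp$ are then uniformly integrable and tight, and Vitali's theorem concludes. ∎

Let $s_0=-1.018\ldots$ be the largest zero of $\mathrm{Ai}'$. It is the point where $|\mathrm{Ai}|$ is maximal.

**Proposition 4.3.** *The function $\Lambda$ is positive and nonincreasing. It equals $1$ on $(-\infty,s_0]$, and $\ln\Lambda(s)\sim-\frac23s^{3/2}$ as $s\to+\infty$. Put $\Lambda(-\infty)=1$ and $\Lambda(+\infty)=0$. If $M\to\infty$ and $(\lambda M-k_M)/\tau_M\to s\in[-\infty,+\infty]$, then*
$$\Lambda_M(k_M)\to\Lambda(s).$$

*Proof.* We first take $s$ finite.

*Lower bound.* Let $f=\sum_ja_j\mathrm{Ai}(\cdot+y^{(j)})$ be admissible in (17). Put $m_j=M+\lfloor y^{(j)}\tau/\lambda\rfloor$ and
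$$h=\sum_ja_j\tau_{m_j}\frac{u_{m_j}+u_{m_j+1}}{2\sqrt\lambda}.$$
This sequence is orthogonal to $u_0,\dots,u_{M-1}$. The Airy function is continuous and vanishes at infinity, and $\tau_{m_j}/\tau\to1$. So Lemma 3.2(5) gives $\sup_k|h_k-f(x_k)|\to0$. Hence $\|h\|_\infty\le1+o(1)$ and $h_{k_M}\to f(s)$. This proves $\liminf\Lambda_M(k_M)\ge\Lambda(s)$.

*Limit of extremal sequences.* For each $M$, choose $h\in\mathcal N_M$ with $h_{k_M}\ge\Lambda_M(k_M)-1/M$. Pass to a subsequence along which $\Lambda_M(k_M)$ tends to its upper limit and $h^\sharp$ tends weak-$*$ in $L^\infty$ to some $f$. Then $\|f\|_\infty\le1$.

If $v\in C_c^\infty((-\infty,0))$, Lemma 4.2 applies to $v_m=v(y_m)$, and $\langle h,W\rangle=0$. Therefore
$$\int f\,\mathbf Av=0\qquad\text{for all }v\in C_c^\infty((-\infty,0)). \tag{18}$$

Fix a smooth function $\zeta$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Let $k$ depend on $M$ in such a way that $x_k\to x\in\mathbb R$, and put
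$$v_m=\zeta(y_m)\,\tau u_m(k)/\sqrt\lambda,\qquad v^x(y)=\zeta(y)\,\mathrm{Ai}(x+y).$$
For $y_m\ge-2$ and large $M$, we have $\frac12\le\tau_m/\tau\le(1+|y_m|)^{1/3}$. For these $m$, Lemma 3.2(4) gives
$$|\Delta^ju_m(k)|\le C_x\,\tau^{-1-j}(1+|y_m|)^{-2},\qquad j=0,1,2 .$$
With the Leibniz rule and (12), this shows that Lemma 4.2 applies, with limit $v^x$.

Since $\delta_k=\sum_mu_m(k)u_m$, the sequence $\tau\delta_k-W$ is a combination of $u_0,\dots,u_{M-1}$. Hence
$$h_k=\int h^\sharp W^\sharp\longrightarrow\int f\,\mathbf Av^x. \tag{19}$$
So $h^\sharp$ converges pointwise, and its pointwise limit is a version of $f$. This version is continuous, because $x\mapsto v^x$ is continuous in the Schwartz space. We use it from now on. By (19), $\limsup\Lambda_M(k_M)=f(s)$.

*Upper bound.* It remains to show that $f(s)\le\Lambda(s)$. By the Hahn–Banach theorem in $C_0(\mathbb R)$, there is a signed measure $\mu$ of total variation $\Lambda(s)$ with
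$$\int\mathrm{Ai}(x+y)\,d\mu(x)=\mathrm{Ai}(s+y)\qquad\text{for all }y\ge0. \tag{20}$$
Let $\phi$ be a smooth probability density with compact support in $(0,\varepsilon)$. The functions $\mathrm{Ai}_\pm(x)=\int\phi(z)\mathrm{Ai}(x\pm z)\,dz$ are in the Schwartz space, and by Parseval's formula
$$\int\mathrm{Ai}_-(x'+y)\,\mathrm{Ai}_+(x+y)\,dy=(\phi*\phi)(x'-x).$$
The function $a(y)=\int f(x')\mathrm{Ai}_-(x'+y)\,dx'$ is bounded. It vanishes for $y\le0$, by (18) with $v=\phi(y-\cdot)$. By Fubini's theorem,
$$f_\varepsilon(x):=\int f(x+z)(\phi*\phi)(z)\,dz=\int_0^\infty a(y)\,\mathrm{Ai}_+(x+y)\,dy .$$
Identity (20) also holds for $\mathrm{Ai}_+$, which is integrable. A second use of Fubini's theorem gives $f_\varepsilon(s)=\int f_\varepsilon\,d\mu\le\Lambda(s)$. Letting $\varepsilon\to0$ proves the convergence for finite $s$.

*Properties of $\Lambda$.* The admissible class in (17) is stable under $f\mapsto f(\cdot+y)$ for $y\ge0$, so $\Lambda$ is nonincreasing. The choice $f=\mathrm{Ai}/\mathrm{Ai}(s_0)$ gives $\Lambda(s_0)=1$, and $\Lambda(s)\ge\mathrm{Ai}(s)/\mathrm{Ai}(s_0)>0$ for $s\ge s_0$.

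The Airy equation gives $x\,\mathbf Av=\mathbf A(v''-yv)$. So, by (19),
$$\Lambda(s)\le\|\mathbf Av^s\|_1\lesssim\|v^s\|_2+\|(v^s)''-yv^s\|_2 .$$
Both $\mathrm{Ai}(x)$ and $|\mathrm{Ai}'(x)|$ are $\exp(-(\frac23+o(1))x^{3/2})$ at $+\infty$. Our two bounds on $\Lambda$ therefore give $\ln\Lambda(s)\sim-\frac23s^{3/2}$.

The cases $s=\pm\infty$ now follow from the monotonicity of $\Lambda_M$. ∎

### 4.3. The cutoff

Set
$$\kappa=\frac{\lambda}{2\ln(1/q)},\qquad \nu_n=\Big(\frac{1-\lambda^2}{4}\,\kappa\ln n\Big)^{1/3}.$$

**Theorem 4.4.** *Fix $\xi\in(0,1)$ and $\eta\in(0,1]$. If $(\kappa\ln n-k_n)/\nu_n\to s\in[-\infty,+\infty]$, then*
$$R_n(k_n)\longrightarrow\tfrac12\Lambda(s).$$
*In particular, $R_n(k_n)\to0$ if and only if $(\kappa\ln n-k_n)/(\ln n)^{1/3}\to+\infty$.*

**Remarks:**

- For $k_n\ge\kappa\ln n+1.02\,\nu_n$, the limit is $1/2$. In the worst case, the data are then asymptotically of no use at all.
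- If $K$ were observed, the threshold would be $\ln n/\ln(1/\xi)$ and the window would be bounded. Hiding $K$ both moves the threshold and widens the window.
- By (3), $\ln(1/q)=2\,\mathrm{artanh}\big(\lambda\frac{1-\beta_0}{1+\beta_0}\big)$, so that $\kappa<\frac{1+\beta_0}{4(1-\beta_0)}$. For $\eta<1$, no value of $\xi$ brings $\kappa$ above $\frac14\max\big(1,\frac{\eta}{1-\eta}\big)$.
- We have no closed formula for $\Lambda$ on $(s_0,\infty)$.

*Proof.* Let $M_\pm=\lfloor(\ln n\pm\ln\ln n)/(2\ln(1/q))\rfloor$. Lemma 4.1 gives
$$\tfrac12\Lambda_{M_+}(k_n)-O\big((\ln n)^{-1/4}\big)\le R_n(k_n)\le\tfrac12\Lambda_{M_-}(k_n)+O\big((\ln n)^{-1/4}\big).$$
Now $\lambda M_\pm=\kappa\ln n+O(\ln\ln n)$ and $\tau_{M_\pm}\sim\nu_n$. By Proposition 4.3, both sides tend to $\Lambda(s)/2$. The last assertion follows by taking subsequences, since $\Lambda$ vanishes only at $+\infty$. ∎

## 5. Rates in weighted distances

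We first compute the variance of the pattern functions. We then give the minimax rates, and compare them with projection and maximum likelihood estimators in turn.

### 5.1. Pattern functions

In this subsection $\eta>1/2$, so that $0<\beta_0<q$ and $c<q$. With $L_k$ the Laguerre polynomials, the diagonal pattern functions divided by $b_k^2$ are
$$F_k(x)=b_k^{-2}\int_0^\infty e^{-\frac{2\eta-1}{2\eta}t}L_k(t)\cos\big(x\sqrt{2t/\eta}\big)\,dt. \tag{21}$$
The mean of the cosine under $\pi_j$ is $e^{-t/(2\eta)}L_j(t)$. Hence $TF_k=(-1)^k\delta_k$, and
$$\bar P_i^k=\frac1n\sum_{l=1}^nF_k(X_l)\mathbf 1_{I_l=i}$$
is an unbiased estimator of $P_i^k$. For a model $\mathfrak m\subset\mathcal I\times\mathbb N$, the projection estimator $\bar P^{(\mathfrak m)}$ of [9] keeps $\bar P_i^k$ when $(i,k)\in\mathfrak m$ and is zero elsewhere.

**Lemma 5.1.** *Let $\eta>1/2$. There is a constant $D$ such that*
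$$\|F_k\|^2\asymp\sum_{m\le D(k+1)}\sqrt{m+1}\,q^{-2m}u_m(k)^2\asymp\beta_0^{-2k}.$$
*Moreover $\|F_k\|_\infty\le\beta_0^{-k}e^{o(k)}$ as $k\to\infty$.*

*Proof.* Summing (4) against $z^m$ and expanding in $w$ gives
$$\sum_mu_m(k)z^m=\frac{\sqrt{1-c^2}}{1-cz}\Big(\frac{z-c}{1-cz}\Big)^k,\qquad|z|<1/c .$$
On the circle $|z|=1/q$, the modulus of $(z-c)/(1-cz)$ has a unique and nondegenerate maximum, at $z=1/q$, where it equals $1/\beta_0$. Put $V_m=q^{-2m}u_m(k)^2$. Parseval's formula, for the function and for its derivative, gives
$$\sum_mV_m\asymp\beta_0^{-2k}(k+1)^{-1/2},\qquad\sum_m(m+1)^2V_m\lesssim\beta_0^{-2k}(k+1)^{3/2}.$$
Under the probability proportional to $V_m$, the ratio $(m+1)/(k+1)$ thus has a bounded second moment. The event $\{m\le k\}$ has probability tending to zero, since $\sum_{m\le k}V_m\le q^{-2k}$. It follows that $\sum\sqrt{m+1}\,V_m\asymp\beta_0^{-2k}$, and that this still holds for the sum over $m\le D(k+1)$ if $D$ is large.

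As $T$ is injective, $F_k=(-1)^k\sum_mu_m(k)g_m$. Its norm is then given by (7).

Finally, Cauchy's formula for the generating function of the $L_k$ gives
$$|L_k(t)|\le\rho^{-k}(1-\rho)^{-1}e^{t\rho/(1+\rho)},\qquad 0<\rho<1 .$$
Inserting this in (21) gives $\|F_k\|_\infty\le C_\rho(\xi\rho)^{-k}$ for every $\rho<2\eta-1$. ∎

Now let
$$\kappa_0=\frac1{2\ln(1/\beta_0)},\qquad N=\lceil\kappa_0\ln n\rceil ,$$
so that $\beta_0^N\asymp n^{-1/2}$. We have $\sum_i\mathrm{Var}\,\bar P_i^k\le\|F_k\|^2/n$. For the model $\mathfrak m=\{k<N\}$, with $\mathcal I$ finite if $p=1$, it follows that
$$\sup_{P}\mathbb E\,d_p(P,\bar P^{(\mathfrak m)})\lesssim n^{-1/2}\Big(\sum_{k<N}(\beta/\beta_0)^{pk}\Big)^{1/p}+\beta^N. \tag{22}$$

### 5.2. Minimax rates

For $\beta>\beta_0$ we have $q<r<1$, and we define
$$\theta=\frac{\ln r}{\ln q}=\frac{\ln B(\beta)}{\ln B(\beta_0)}\in(0,1).$$

**Theorem 5.2.** *Fix $\xi,\beta\in(0,1)$, $\eta\in(0,1]$ and $p\in\{1,2\}$. If $p=1$, assume that $\mathcal I$ is finite. Then, as $n\to\infty$,*
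$$R_{n,p}\asymp\begin{cases}n^{-1/2}&\text{if }\beta<\beta_0,\\[2pt] n^{-1/2}(\ln n)^{1/p}&\text{if }\beta=\beta_0,\\[2pt] n^{-\theta/2}(\ln n)^{\frac1{2p}-\frac\theta4}&\text{if }\beta>\beta_0.\end{cases}$$

**Remarks:**

- If $\eta\le1/2$, we are always in the third case. The exponent has no singularity at $\eta=1/2$.
- The choice $\beta=\xi^{1/p}$ is in the third case, except for $p=1$ and $\eta=1$, where it is in the second.
- A uniformly small error probability does not improve the rate. Fix $P^\circ\in\mathcal P$ and $\varepsilon\in(0,1)$. From a sample for $Q$ we can simulate one for $(1-\varepsilon)P^\circ+\varepsilon Q$. So the minimax risk over these photocounters is at least $\varepsilon R_{n,p}$. For $p=2$ and the ideal counter $P^\circ$, this is the class where $P_k^k\ge1-\varepsilon$ for all $k$. The faster convergence for good photocounters noted in [9] thus needs more than this kind of accuracy.

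*Proof. Upper bound for $\beta>\beta_0$.* Let
$$M=\Big\lceil\frac{\ln n+\frac12\ln\ln n}{2\ln(1/q)}\Big\rceil,\qquad\text{so that }q^M\asymp n^{-1/2}M^{-1/4}.$$
Since $r=q^\theta$, the announced rate is of order $r^MM^{1/(2p)}$.

Define vectors indexed by $\mathcal I$:
$$e_m(P)=\sum_k(-1)^ku_m(k)P^k,\qquad\hat e_m=\frac1n\sum_{l=1}^ng_m(X_l)\,\delta_{I_l}.$$
By Lemma 3.2(1), (6) and (7),
$$\|e_m(P)\|_p\lesssim\sqrt{m+1},\qquad\mathbb E\|\hat e_m-e_m(P)\|_p\lesssim n^{-1/2}(m+1)^{1/4}q^{-m}.$$
By Lemma 3.2(1) and (2), the series $\delta_k=\sum_mu_m(k)u_m$ converges in $\ell^1$. Hence $P^k=(-1)^k\sum_mu_m(k)e_m(P)$. We take as estimator
$$\hat P^k=(-1)^k\sum_{m<M}u_m(k)\,\hat e_m .$$
The triangle inequality and Lemma 3.2(2) give
$$\begin{aligned}\mathbb E\,d_p(P,\hat P)&\lesssim n^{-1/2}\sum_{m<M}(r/q)^m(m+1)^{\frac1{2p}-\frac14}+\sum_{m\ge M}r^mm^{\frac1{2p}}\\ &\lesssim r^MM^{\frac1{2p}}\big(1+n^{-1/2}M^{-1/4}q^{-M}\big),\end{aligned} \tag{23}$$
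which is of the right order.

*Lower bound for $\beta>\beta_0$.* With the same $M$, let $h=\varepsilon\sqrt M\,(u_M-u_{M+2})$. For a small constant $\varepsilon$, Lemma 3.2(3) gives $\|h\|_\infty\le1$. By (10), $\|Sh\|\lesssim\varepsilon M^{1/4}q^M\lesssim\varepsilon n^{-1/2}$, so we may also require $\mathrm{TV}(\mathbb P_h,\mathbb P_{-h})\le1/2$. Then, by Lemma 3.2(2),
$$R_{n,p}\ge\tfrac14\,d_p(P(h),P(-h))\ge\tfrac14\|h\|_{p,\beta}\gtrsim r^MM^{\frac1{2p}}.$$

*The case $\beta\le\beta_0$.* Here $\eta>1/2$, and (22) is the upper bound. For the lower bound we use one prior under which many entries are difficult together.

Let now $M=\lfloor\ln n/(4\ln(1/q))\rfloor$. For $z\in\mathbb R^M$, put
$$h(z)=n^{-1/2}\sum_{m<M}z_m(m+1)^{1/4}q^{-m}u_m .$$
Let $\mu$ be the density $\prod_m\cos^2(\pi z_m/2)$ on the cube $[-1,1]^M$. For $z$ in the cube and $n$ large, $\|h(z)\|_\infty\le\|h(z)\|_2\le1/2$.

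If $z$ and $z+v$ are in the cube, the $\chi^2$ divergence between the laws of one observation is at most $\frac43\|Sh(v)\|^2\lesssim|v|^2/n$, by (10). Hence $\mathrm{TV}(\mathbb P_{h(z)},\mathbb P_{h(z+v)})\lesssim|v|$. Moreover the partial derivatives of $\sqrt\mu$ are orthogonal in $L^2$ and have norm $\pi/2$, so $\mathrm{TV}(\mu,\mu(\cdot+v))\le\frac\pi2|v|$. Fix a constant $\varepsilon>0$ such that both distances are at most $1/2$ when $|v|=\varepsilon$.

Write $h(z)_k=\langle z,t_k\rangle$. By Lemma 5.1, $|t_k|\gtrsim n^{-1/2}\beta_0^{-k}$ when $D(k+1)<M$. For such a $k$, take $v=\varepsilon t_k/|t_k|$. Given an estimator, let $\rho_k(z)=\mathbb E|\hat P_0^k-P_0^k|$ be its risk under $P(h(z))$. If $z$ and $z+v$ are in the cube, then
$$\rho_k(z)+\rho_k(z+v)\ge\varepsilon|t_k|/4 .$$
Integrating against $\min(\mu(z),\mu(z+v))$ gives $\int\rho_k\,\mu\ge\varepsilon|t_k|/16$. By convexity of the norm,
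$$R_{n,p}\gtrsim n^{-1/2}\Big(\sum_{k:\,D(k+1)<M}(\beta/\beta_0)^{pk}\Big)^{1/p}.$$
This is the required bound in both cases. ∎

### 5.3. Projection estimators

By (22), a projection estimator attains the minimax rate when $\beta\le\beta_0$. When $\beta>\beta_0$, no rule for choosing the model can do so.

**Theorem 5.3.** *In the setting of Theorem 5.2, let $\eta>1/2$ and $\beta>\beta_0$, and put $\theta_0=\ln\beta/\ln\beta_0$. Then*
$$\sup_{P\in\mathcal P}\mathbb E\Big[\inf_{\mathfrak m}d_p(P,\bar P^{(\mathfrak m)})\Big]\asymp n^{-\theta_0/2},\qquad\text{and}\qquad\theta_0<\theta,\quad\kappa_0<\kappa .$$

**Remark:** The variance of $\bar P^k$ reaches order one at $k=\kappa_0\ln n$, so $\kappa_0$ is the analogue of $\kappa$ for pattern functions. Both $\theta_0$ and $\kappa_0$ tend to zero as $\eta\downarrow1/2$, while $\theta$ and $\kappa$ do not. The table gives rounded values for $\xi=1/2$ and $\beta=\sqrt\xi$. With an ideal homodyne detector the gain is small.

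| $\eta$ | $\theta$ | $\theta_0$ | $\kappa$ | $\kappa_0$ |
|---|---|---|---|---|
| 1 | 0.507 | 0.500 | 0.735 | 0.721 |
| 0.6 | 0.199 | 0.151 | 0.289 | 0.217 |
| 0.5 | 0.160 | undefined | 0.232 | undefined |
| 0.3 | 0.100 | undefined | 0.146 | undefined |

*Proof.* The upper bound is (22), since $\beta^N\asymp n^{-\theta_0/2}$.

For the lower bound take $P=P(0)$, under which $I$ is a fair coin independent of $X$. A model either keeps or discards the entry $(0,N)$, so
$$\inf_{\mathfrak m}d_p(P,\bar P^{(\mathfrak m)})\ge\beta^N\min\big(|\bar P_0^N-\tfrac12|,\tfrac12\big).$$
By Lemma 5.1, $\bar P_0^N$ has variance $(\frac12\|F_N\|^2-\frac14)/n\asymp1$, and it is a sum of $n$ independent terms bounded by $n^{-1/2+o(1)}$. By Lindeberg's theorem it is asymptotically normal once standardized. The expectation of the minimum is thus bounded away from zero.

Finally, for $0<w<1$ and $y=(1-w)/(1+w)$, identity (3) gives
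$$\frac{\ln B(w)}{\ln w}=\frac{\mathrm{artanh}(\lambda y)}{\mathrm{artanh}\,y}.$$
The numerator and denominator on the right vanish at $y=0$. The ratio of their derivatives, $\lambda(1-y^2)/(1-\lambda^2y^2)$, decreases strictly from $\lambda$. So $\ln B(w)/\ln w$ is strictly increasing in $w$ and less than $\lambda$. The first fact gives $\theta_0<\theta$, and the second gives $\kappa_0<\kappa$. ∎

### 5.4. Maximum likelihood

Let $H(P,Q)$ be the Hellinger distance between the laws of one observation under $P$ and $Q$, normalized to be at most $1$. It controls $d_p$ with the exponent $\theta$.

**Proposition 5.4.** *In the setting of Theorem 5.2, let $\beta>\beta_0$. If $\hat P$ takes its values in $\mathcal P$ and $\mathbb E\,H(P,\hat P)\le\varepsilon\le1/3$, then*
$$\mathbb E\,d_p(P,\hat P)\lesssim\varepsilon^\theta\big(\ln(1/\varepsilon)\big)^{\frac1{2p}-\frac\theta4}.$$

**Remark:** Let $\mathcal I$ be finite. With a penalty of the smallest order allowed there, the proof in [9, Section 5.3] shows that the penalized maximum likelihood estimator satisfies
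$$\mathbb E\,H^2(P,\hat P)\lesssim\inf_J\Big(\mathrm{KL}_J+\frac{(J+1)\ln n}{n}\Big).$$
Here $\mathrm{KL}_J$ is the Kullback distance from the true law to the photocounters whose $P^k$ are uniform for $k>J$. That step only uses that the $\pi_k$ are probability densities, so it holds for every $\eta$.

By convexity $\mathrm{KL}_J\le\xi^{J+1}\ln|\mathcal I|$, and we may take $\varepsilon\asymp n^{-1/2}\ln n$. For $\beta>\beta_0$, this estimator is therefore minimax within a factor $O((\ln n)^\theta)$. The bound stated for it in [9] goes through $\|F_k\|_\infty$, and cannot give an exponent better than $\theta_0$.

*Proof.* The law of $X$ does not depend on the photocounter. So $H^2(P,Q)$ is the mean under $\gamma$ of the squared Hellinger distance between the conditional laws of $I$ given $X$. The $\ell^1$ distance between two laws is at most $\sqrt8$ times their Hellinger distance. By (6) and the Cauchy–Schwarz inequality,
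$$\|e_m(P)-e_m(Q)\|_p\le\sqrt8\,\|g_m\|\,H(P,Q).$$
Use this for $m<M$, and $\|e_m(P)-e_m(Q)\|_p\lesssim\sqrt{m+1}$ for $m\ge M$. We obtain (23) with $\varepsilon$ in place of $n^{-1/2}$, and we choose $M$ as before with $n=\varepsilon^{-2}$. ∎

## Appendix. Physical background

Parametric down-conversion of the vacuum produces the two-mode state $\sum_kb_k|k\rangle\otimes|k\rangle$. Its weights $b_k^2$ are geometric, and $\xi$ is set by the gain. Let $(P_i)$ be the positive operator valued measure that describes the photocounter, and let $P_i^k=\langle k|P_i|k\rangle$.

The other mode is measured by homodyne detection, with a uniform phase that is not recorded. This measurement is diagonal in the Fock basis. On $|k\rangle$ its result has density $\psi_k^2$, which losses turn into $\pi_k$. Born's rule then gives the law of $(I,X)$ in (1). Details are in [6] and in the appendix of [9].

## References

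[1] J.-M. Aubry, C. Butucea and K. Meziani, State estimation in quantum homodyne tomography with noisy data. arXiv:0804.2434.

[2] F. Beaucoup, P. Borwein, D. W. Boyd and C. Pinner, Multiple roots of $[-1,1]$ power series. *J. London Math. Soc.* 57 (1998).

[3] A. Borichev, K. Fouchet and R. Zarouf, On the Fourier coefficients of powers of a Blaschke factor and strongly annular functions. arXiv:2107.00405.

[4] C. Butucea, M. Guţă and L. Artiles, Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. *Ann. Statist.* 35 (2007) 465–494.

[5] G. M. D'Ariano, U. Leonhardt and H. Paul, Homodyne detection of the density matrix of the radiation field. *Phys. Rev. A* 52 (1995) R1801.

[6] G. M. D'Ariano, L. Maccone and P. Lo Presti, Quantum calibration of measuring apparatuses. arXiv:quant-ph/0408116.

[7] U. Herzog, Loss-error compensation in quantum-state measurements and the solution of the time-reversed damping equation. *Phys. Rev. A* 53 (1996) 1245.

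[8] J.-P. Kahane, Sur certaines classes de séries de Fourier absolument convergentes. *J. Math. Pures Appl.* 35 (1956).

[9] J. Kahn, Model selection for quantum homodyne tomography. arXiv:0712.2912.

[10] T. Kiss, U. Herzog and U. Leonhardt, Compensation of losses in photodetection and in quantum-state measurements. *Phys. Rev. A* 52 (1995) 2433.

[11] K. Lounici, K. Meziani and G. Peyré, Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. arXiv:1506.06941.

[12] A. Moitra and M. Saks, A polynomial time algorithm for lossy population recovery. *Proc. FOCS* (2013).

[13] Y. Polyanskiy, A. T. Suresh and Y. Wu, Sample complexity of population recovery. arXiv:1702.05574.

[14] F. Roueff and T. Rydén, Nonparametric estimation of mixing densities for discrete distributions. arXiv:math/0602217.

[15] E. M. Stein, *Harmonic Analysis*. Princeton University Press (1993).

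[16] O. Szehr and R. Zarouf, $\ell_p$-norms of Fourier coefficients of powers of a Blaschke factor. *J. Anal. Math.* 140 (2020).

[17] O. Szehr and R. Zarouf, Explicit counterexamples to Schäffer's conjecture. *J. Math. Pures Appl.* 146 (2021).
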